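\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\la{\langle}
\def\ra{\rangle}
\def\Opt{\mathrm{Opt}}
\def\resid{\epsilon_{\mathrm{cert}}}
\def\Nc{N_{\mathrm{cert}}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\conv}{conv}

\title{A Domain on Which an Inexact Oracle Makes\\ Convex Minimization Polynomially Harder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cutting plane methods with accuracy certificates tolerate $\delta$-subgradients: the error $\delta$ is added to the final accuracy, while the number of oracle calls stays essentially the same. We show that this property does not extend to the methods that are optimal for a given domain. We construct centrally symmetric convex bodies $X_n\subset\R^n$ and consider convex functions of variation at most one on $X_n$, a fixed accuracy $\epsilon\le 1/32$, and an oracle that is a fixed map with known error $\delta\le\epsilon/5$. Up to factors $n^{o(1)}$, the number of calls that a randomized method needs is
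\[
\min\{n^{1/2},\ n^{1/3}+n\delta^2\},
\]
both to find an $\epsilon$-optimal point and to certify it. Thus an oracle error as small as $n^{-1/4}$ raises the complexity to the power $3/2$, although it is negligible compared with the target accuracy and no smoothness is assumed.
\end{abstract}

\section{Introduction}

Nemirovski, Onn and Rothblum \cite{NOR} showed how weights on the answers of a first-order oracle can prove that a point is nearly optimal. Gladin, Gasnikov and Dvurechensky \cite{GGD} extended these accuracy certificates to oracles that return $\delta$-subgradients, and built them for cutting plane methods with polytope localizers. One consequence of their work is that such methods lose almost nothing to inexactness. For a convex function of bounded variation on a convex body $X\subset\R^n$, essentially the same number of calls that gives accuracy $\epsilon$ with an exact oracle gives accuracy $\epsilon+\delta$ with an inexact one. The subgradient method and mirror descent behave in the same way.

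It is natural to ask how far this conclusion goes. The bound of order $n\ln(1/\epsilon)$ for cutting plane methods is optimal for the worst domain, but a particular domain may admit much faster methods. Is inexactness still free when one compares the best methods for a given $X$?

We answer this question in the negative, for the function class and the notion of inexactness used in \cite{GGD}. On the domains constructed below, $n^{1/3+o(1)}$ exact calls suffice for a randomized method to certify any fixed accuracy. With $\delta=n^{-1/4}$, every method needs $n^{1/2-o(1)}$ calls to reach accuracy $1/32$, even without a certificate. We also determine the complexity for all intermediate values of $\delta$.

\medskip\noindent\textbf{Related literature.}
The closest negative result we know is due to Devolder, Glineur and Nesterov \cite{DGN}. They proved that, on smooth problems, first-order methods that are faster than the gradient method must accumulate the error of a $(\delta,L)$-oracle. There, inexactness destroys the advantage given by smoothness, so their argument does not apply to classes that are nonsmooth to begin with. Kerger, Molinaro, Jiang and Basu \cite{KMJB} convert exact-oracle methods for nonsmooth problems into inexact-oracle methods at the price of an additional error $4\eta T$ after $T$ calls. This is an upper bound, and their oracle, with error $\eta$, returns vectors close in norm to true subgradients. Recent papers \cite{BGMM,LGD} show that the shape of the domain can give much faster rates for Lipschitz functions. We are not aware of an earlier example of a domain on which $\delta$-subgradients with $\delta\ll\epsilon$ increase the complexity of nonsmooth minimization polynomially.

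Our proofs use several known ideas. Accelerating a randomly smoothed function goes back to \cite{DBW}, and $n^{1/3}$ is the number of \emph{parallel} rounds achieved on the Euclidean ball in \cite{BJLLS}. Our method is of the accelerated level type \cite{Lan}. It accepts a step only if the center moves little, as does the method of \cite{LGD}, and it adapts the step to $\delta$ as in \cite{DGN2}. The hard functions are maxima of random affine functions, as in Nemirovski's lower bound for parallel methods \cite{Nem94}. The domain is inspired by the nonreflexive spaces of type~2 of James \cite{James} and of Pisier and Xu \cite{PX}, in which independent vectors average well but martingales do not. We build it by a random embedding in the spirit of \cite{JL} and by real interpolation \cite{BL}.

\medskip\noindent\textbf{Contributions.}
\begin{itemize}
\item We give a randomized cutting plane method that produces a certificate on any centrally symmetric domain. For small $\delta$, we bound its expected number of calls in terms of $\delta$ and three geometric parameters.
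\item We construct domains $X_n\subset\R^n$ on which, at fixed accuracy, this method makes $n^{o(1)}(n^{1/3}+n\delta^2)$ calls.
\item We prove lower bounds for all randomized methods on $X_n$. Up to factors $n^{o(1)}$, they match the better of this method and the subgradient method.
\end{itemize}

Section \ref{S:main} describes the model and states the main result. Section \ref{S:method} presents the methods, Section \ref{S:solid} constructs the domain, and Section \ref{S:lower} gives the lower bounds. The proofs are collected in the appendices.

\section{Certificates and Oracle Complexity}\label{S:main}

\subsection{Problem Formulation}

Let $X\subset\R^n$ be a \emph{solid}, that is, a compact convex set with nonempty interior. We consider the problem
\begin{equation}\label{eq:cmp}
\Opt=\inf_{x\in X}F(x),\qquad F\in\mathcal F(X),
\end{equation}
where $\mathcal F(X)$ consists of the convex functions $F:X\to\R$ with $\sup_XF-\inf_XF\le1$. A point $x\in X$ is \emph{$\epsilon$-optimal} if $F(x)\le\Opt+\epsilon$.

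A \emph{$\delta$-oracle} for $F$ is a Borel map $x\mapsto(\tilde F(x),\tilde F'(x))$ on $\inte X$ such that $|\tilde F(x)-F(x)|<\delta$ and
\begin{equation}\label{eq:sub}
F(y)\ge F(x)+\la\tilde F'(x),y-x\ra-\delta\qquad\forall y\in X.
\end{equation}
For $\delta=0$ we require $\tilde F=F$ and call the oracle \emph{exact}. An exact oracle is a $\delta$-oracle for every $\delta$. Note that the answer depends only on the query point.

A \emph{method} knows $X$, $\epsilon$ and $\delta$. It chooses its queries and its output as measurable functions of the previous answers and of a random seed. Only calls to the $\delta$-oracle are counted.

\subsection{Certificates}

After $\tau$ calls, a method has a protocol $P_\tau=\{(x_t,e_t)\}_{t=1}^\tau$, where $x_t\in\inte X$ and $e_t=\tilde F'(x_t)$.

\begin{definition}[\cite{NOR,GGD}]
A \emph{certificate} for $P_\tau$ is a vector $\xi\in\R^\tau_+$ with $\sum_t\xi_t=1$. Its \emph{residual} on a solid $Y$ is
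\[
\resid(\xi\mid P_\tau,Y)=\max_{w\in Y}\sum_{t=1}^\tau\xi_t\la e_t,x_t-w\ra .
\]
\end{definition}

Averaging \eqref{eq:sub} with the weights $\xi_t$ gives the basic inequality of \cite{GGD}:
\begin{equation}\label{eq:cert}
F\Bigl(\sum_t\xi_tx_t\Bigr)-\Opt\le\resid(\xi\mid P_\tau,X)+\delta .
\end{equation}

\begin{definition}
Let $N(X,\epsilon,\delta)$ be the least $T$ for which some method making at most $T$ calls returns an $\epsilon$-optimal point with probability at least $2/3$, for every $F\in\mathcal F(X)$ and every $\delta$-oracle for $F$. Define $\Nc(X,\epsilon,\delta)$ in the same way for the task of returning a certificate with $\resid(\xi\mid P_\tau,X)+\delta\le\epsilon$.
\end{definition}

By \eqref{eq:cert}, we have $N\le\Nc$.

\subsection{Main Result}

\begin{theorem}\label{thm:main}
There are centrally symmetric solids $X_n\subset\R^n$, defined for all large $n$, with the following property. For every $\epsilon\in(0,1/32]$ there are constants $C$ and $n_0$ such that, for all $n\ge n_0$ and all $\delta\in[0,\epsilon/5]$,
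\[
e^{-C\sqrt{\ln n}}\,T_n(\delta)\le N(X_n,\epsilon,\delta)\le\Nc(X_n,\epsilon,\delta)\le e^{C\sqrt{\ln n}}\,T_n(\delta),
\]
where $T_n(\delta)=\min\{n^{1/2},\,n^{1/3}+n\delta^2\}$.
\end{theorem}
The proof is given in Appendix \ref{app:main}.

\begin{remark}
For $\delta=n^{-\beta}$, the complexity is $n^{1/3+o(1)}$ if $\beta\ge1/3$, it is $n^{1-2\beta+o(1)}$ if $1/4\le\beta\le1/3$, and it is $n^{1/2+o(1)}$ if $0<\beta\le1/4$. So, on $X_n$, the oracle error starts to matter when it reaches the reciprocal of the exact complexity, far below the target accuracy.
\end{remark}

The theorem rules out a general counterpart of the robustness result of \cite{GGD}, even with a polynomial overhead of degree less than $3/2$.

\begin{corollary}\label{cor:transfer}
Let $A\ge1$ and $0<c<3/2$. Put $\epsilon=1/(64A)$ and $\delta_n=n^{-1/4}$. Then
\[
\frac{N\bigl(X_n,\,A(\epsilon+\delta_n),\,\delta_n\bigr)}{\Nc(X_n,\epsilon,0)^{3/2-c}}\to\infty\qquad(n\to\infty).
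\]
\end{corollary}
The proof is given in Appendix \ref{app:main}.

\section{Building Certificates on Symmetric Solids}\label{S:method}

\subsection{Parameters of a Solid}

In this section $n\ge2$ and $X=-X$. Let $\|\cdot\|$ be the norm with unit ball $X$, and let $\|g\|_*=\max_{x\in X}\la g,x\ra$ be the dual norm. We write $B_2$ for the Euclidean unit ball, $\zeta$ for a standard Gaussian vector in $\R^n$, and $\sigma_1,\sigma_2,\dots$ for independent uniform signs. We use the following quantities:
\begin{itemize}
\item the largest $r=r(X)$ and the smallest $R=R(X)$ with $rB_2\subset X\subset RB_2$;
\item the Gaussian mean $\ell=\ell(X)=\E\|\zeta\|$;
\item the \emph{batch size} $m(X,\gamma)$, which is the least $m$ such that
\[
\E\Bigl\|\frac1m\sum_{i=1}^m\sigma_ig_i\Bigr\|_*\le\gamma\qquad\text{whenever }\|g_1\|_*,\dots,\|g_m\|_*\le1 .
\]
\end{itemize}
For a target accuracy $\epsilon\in(0,1]$, put
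\begin{equation}\label{eq:par}
\nu=\epsilon/40,\qquad L=2/\nu,\qquad\gamma=\nu^2/2,\qquad X'=(1-3\nu)X .
\end{equation}
Note that $L\gamma=\nu$.

\begin{lemma}\label{lem:shrink}
Let $F\in\mathcal F(X)$ and $\delta\le1$. On $(1-\nu)X$, the function $F$ is $L$-Lipschitz with respect to $\|\cdot\|$, and every $\delta$-oracle satisfies $\|\tilde F'(x)\|_*\le L$. Moreover, if $\resid(\xi\mid P_\tau,X')\le23\nu$, then $\resid(\xi\mid P_\tau,X)\le4\epsilon/5$.
\end{lemma}
The proof is given in Appendix \ref{app:shrink}. The lemma yields the following standard bound.

\begin{proposition}\label{prop:sg}
For $\delta\le1$, the projected subgradient method on $X'$ gives a certificate with $\resid(\xi\mid P_\tau,X)\le4\epsilon/5$ after $\tau=\lceil(RL/(r\nu))^2\rceil$ calls.
\end{proposition}
The proof is given in Appendix \ref{app:sg}.

\subsection{Cutting Plane Algorithm with Averaged Cuts}

Assume that $\delta\le\gamma\nu$, and set
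\begin{equation}\label{eq:par2}
m=m(X,\gamma),\qquad s=\frac{\gamma^2}{\ell},\qquad
\lambda=\max\Bigl\{\frac{\gamma}{(R\ell)^{2/3}},\ \frac{\delta}{\nu}\Bigr\},\qquad
\rho=\frac{\gamma s}{\lambda}.
\end{equation}
Since $R\ell\ge\E\|\zeta\|_2\ge1$, we have $\lambda\le\gamma$. Let $u$ be distributed as $s\zeta$ conditioned on $\|s\zeta\|\le\gamma$.

\medskip\noindent\textbf{Initialization:} $Q_1=X'$ and $y_1=z_1=0$.

\noindent\textbf{Step} $k=1,2,\dots$:
\begin{enumerate}
\item Put $c_k=y_k+\lambda(z_k-y_k)$. Draw independent copies $u_1,\dots,u_m$ of $u$, and compute
\[
\bar g_k=\frac1m\sum_{i=1}^m\tilde F'(c_k+u_i).
\]
\item Put $Q_{k+1}=\{w\in Q_k:\la\bar g_k,w-y_k\ra\le-20\nu\}$. If this set is empty, stop. Otherwise let $z_{k+1}$ be its point of least Euclidean norm.
\item If $\|z_{k+1}-z_k\|_2\le\rho$ (a \emph{short} step), put $y_{k+1}=y_k+\lambda(z_{k+1}-y_k)$. Otherwise (a \emph{long} step), put $y_{k+1}=y_k$.
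\end{enumerate}

\begin{proposition}\label{prop:alg}
Let $F\in\mathcal F(X)$ be given by a $\delta$-oracle with $\delta\le\gamma\nu$. The expected number of calls made by the algorithm is at most
\[
C(\epsilon)\,m(X,\gamma)\bigl[(R\ell)^{2/3}+(R\ell\delta)^2\bigr],
\]
where $C(\epsilon)$ depends only on $\epsilon$. When the algorithm stops, its protocol has a certificate with $\resid(\xi\mid P_\tau,X)\le4\epsilon/5$.
\end{proposition}
The proof is given in Appendix \ref{app:alg}.

\begin{remark}
Randomness affects only the number of calls, and function values are not used. A short step decreases a smoothed objective by about $\lambda\nu$, but the oracle error can cancel $2\delta$ of this decrease. This forces $\lambda\ge\delta/\nu$. A larger $\lambda$ makes $\rho$ smaller and permits more long steps, which explains the term $(R\ell\delta)^2$.
\end{remark}

\section{Construction of the Solid}\label{S:solid}

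We need a solid with a small batch size in which a minimizer can nevertheless be hidden at the end of a long sequence of choices. From now on $n$ is large, and
\begin{equation}\label{eq:par3}
\theta=(\ln n)^{-1/2},\qquad\kappa=n^{-\theta}=e^{-\sqrt{\ln n}},\qquad
h=\Bigl\lfloor\frac{\kappa\sqrt n}{\ln n}\Bigr\rfloor,\qquad B=2n^8 .
\end{equation}

\subsection{A Tree of Vectors}

Consider the rooted tree of depth $h$ in which every inner node has $B$ children. Let $V$ be the set of its nodes other than the root, so that $|V|\le2B^h$. For $v\in V$ and a leaf $\omega$, write $v\preceq\omega$ if $v$ lies on the path from the root to $\omega$. Given vectors $a_v\in\R^n$, put $p_\omega=\sum_{v\preceq\omega}a_v$.

\begin{lemma}\label{lem:tree}
For large $n$, there are Euclidean unit vectors $a_v$, $v\in V$, such that:
\begin{enumerate}
\item[(a)] $\bigl|\la a_v,p_\omega\ra-\mathbf 1[v\preceq\omega]\bigr|\le\kappa$ for all $v$ and $\omega$. In particular, $\|p_\omega\|_2^2\le2h$.
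\item[(b)] For every inner node and every $x\in\R^n$, the fraction of children $v$ of this node with $|\la a_v,x\ra|>\|x\|_2\sqrt{8\ln n/n}$ is at most $4n^{-3}$.
\end{enumerate}
\end{lemma}
The proof is given in Appendix \ref{app:tree}.

Fix such vectors and define
\[
\Pi=\conv\{\pm p_\omega\},\qquad G=\conv\bigl(\{\pm a_v\}\cup h^{-1/2}B_2\bigr).
\]
The polar of $G$ is
\[
K=\{x:\ \|x\|_2\le\sqrt h,\ \ |\la a_v,x\ra|\le1\ \ \forall v\in V\}.
\]
The leaves below a node form an interval. Because of this, vectors from $G$ average well as functionals on $\Pi$.

\begin{lemma}\label{lem:avg}
For all $g_1,\dots,g_m\in G$,
\[
\E\max_{x\in\Pi}\Bigl\la\frac1m\sum_{i=1}^m\sigma_ig_i,x\Bigr\ra\le\frac6{\sqrt m}+\kappa .
\]
\end{lemma}
The proof is given in Appendix \ref{app:avg}.

\subsection{Rounding the Body $K$}

We cannot take $X=\Pi$, since the subgradients of functions in $\mathcal F(\Pi)$ need not lie in a small multiple of $G$. Adding $K$ to $\Pi$ would force them to, but then they would also have to average well on $K$. We therefore first replace $K$ by a nearby body on which averaging works. The next lemma is an instance of the $K$-method of real interpolation \cite{BL}.

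\begin{lemma}\label{lem:round}
Let $|\cdot|_0$ be a norm and $|\cdot|_1$ a Euclidean norm on $\R^n$ with $|g|_0\le|g|_1\le D|g|_0$ for all $g$, and let $\theta\in(0,1)$. There is a norm $|\cdot|_\theta$ such that
\[
\frac{D^{-\theta}}{\sqrt2}|g|_0\le|g|_\theta\le|g|_0,\qquad
\E\Bigl|\frac1m\sum_{i=1}^m\sigma_ig_i\Bigr|_\theta\le m^{-\theta/2}\max_i|g_i|_\theta
\]
for all $m$ and all $g,g_1,\dots,g_m$.
\end{lemma}
The proof is given in Appendix \ref{app:round}.

Let $|\cdot|_0$ be the norm with unit ball $G$, which is the support function of $K$, and let $|g|_1=\sqrt h\|g\|_2$. Since $h^{-1/2}B_2\subset G\subset B_2$, the lemma applies with $D=\sqrt h$. Let $Z$ be the solid with support function $|\cdot|_\theta$. Then
\begin{equation}\label{eq:Z}
\alpha K\subset Z\subset K,\qquad\alpha=h^{-\theta/2}/\sqrt2\ \ge\ n^{-\theta/4}/\sqrt2 .
\end{equation}

\begin{definition}
The solid of Theorem \ref{thm:main} is $X_n=\Pi+Z$.
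\end{definition}

\begin{proposition}\label{prop:solid}
For large $n$, we have $\Pi\subset X_n$, $\alpha K\subset X_n\subset3K$, and
\[
R(X_n)\le3\sqrt h,\qquad r(X_n)\ge\alpha,\qquad\ell(X_n)\le n^{1/4}e^{O(\sqrt{\ln n})}.
\]
For every fixed $\gamma\in(0,1)$ and all sufficiently large $n$, we have $m(X_n,\gamma)\le\lceil(2/\gamma)^{2\sqrt{\ln n}}\rceil$.
\end{proposition}
The proof is given in Appendix \ref{app:solid}.

\section{Lower Bounds}\label{S:lower}

Split the children of each inner node into pairs, and let $v'$ denote the partner of $v$. Choose a leaf $\omega$ uniformly at random, and let $v_1,\dots,v_h=\omega$ be the path to it. For an integer $1\le M\le h$, put $k=\lfloor h/M\rfloor$ and
\begin{equation}\label{eq:hard}
H_i(x)=\frac{\la a_{v_i'}-a_{v_i},x\ra}{12},\qquad
L_j=\frac1k\sum_{i=(j-1)k+1}^{jk}H_i,\qquad
F=\max_{1\le j\le M}(L_j-j\eta),
\end{equation}
where $\eta\ge0$. At a point chosen without knowledge of its block of levels, $L_j$ is likely to be of order at most $\ln n\sqrt{M/n}$. An exact oracle can hide the later blocks behind the offsets $j\eta$, but these offsets add up and must stay below a constant. An inexact oracle can hide them without any offsets.

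\begin{proposition}\label{prop:lower}
Let $n$ be large, and let $M$ be an integer with $1\le M\le h$.
\begin{enumerate}
\item[(a)] If $M\le n^{1/3}/(100\ln n)$, then $N(X_n,1/32,\delta)\ge M$ for every $\delta\ge0$.
\item[(b)] If $M\le n\delta^2/(144\ln^2n)$, then $N(X_n,1/32,\delta)\ge M$.
\end{enumerate}
\end{proposition}
The proof is given in Appendix \ref{app:lower}.

\begin{remark}
The oracle used for (b) returns the value and the gradient of a true affine piece of $F$, one that is within $\delta$ of the maximum. This is the type of error that arises in \cite{GGD} when the inner problem defining a Lagrange dual function is solved to accuracy $\delta$.
\end{remark}

\section{Conclusions}

The robustness to $\delta$-subgradients established in \cite{GGD} for cutting plane methods is not shared by the optimal methods on every domain. On the solids $X_n$, at fixed accuracy, an oracle error that tends to zero raises the randomized complexity from $n^{1/3+o(1)}$ to $n^{1/2+o(1)}$. For $\delta\ge n^{-1/4}$, the subgradient method is already optimal up to a factor $n^{o(1)}$. Across the whole range of $\delta$, certifying a solution costs at most $n^{o(1)}$ times as much as finding one.

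The result has some limitations. It concerns oracle calls only, and the solids are obtained by a probabilistic argument. The fast method is randomized, so we do not prove a gap between exact and inexact oracles within the class of deterministic methods. Proposition \ref{prop:alg} uses the fact that the oracle is a fixed map, and we have not analyzed oracles whose answers depend on earlier queries. Finally, we do not claim that $3/2$ is the largest exponent possible in Corollary \ref{cor:transfer} for the classes $\mathcal F(X)$.

\appendix

\section{Proofs of Propositions and Lemmas}

\subsection{Proof of Lemma \ref{lem:shrink}}\label{app:shrink}

Let $x\in(1-\nu)X$ and $\|d\|\le1$. Then $x+\nu d\in X$, so \eqref{eq:sub} gives $\nu\la\tilde F'(x),d\ra\le1+\delta\le2$. Hence $\|\tilde F'(x)\|_*\le L$. The same bound holds for exact subgradients, and the Lipschitz property follows.

Taking $y=0$ in \eqref{eq:sub} gives $\la e_t,x_t\ra\ge-2$. Therefore, for $w\in X$,
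\[
\la e_t,x_t-(1-3\nu)w\ra=(1-3\nu)\la e_t,x_t-w\ra+3\nu\la e_t,x_t\ra\ge(1-3\nu)\la e_t,x_t-w\ra-6\nu .
\]
Summing with the weights $\xi_t$, we obtain
\[
\resid(\xi\mid P_\tau,X)\le\frac{29\nu}{1-3\nu}\le\frac{29\epsilon}{37}<\frac{4\epsilon}5 .
\]

\subsection{Proof of Proposition \ref{prop:sg}}\label{app:sg}

Start at $x_1=0$, and let $x_{t+1}$ be the Euclidean projection of $x_t-\beta e_t$ onto $X'$, where $\beta=Rr/(L\sqrt\tau)$. By Lemma \ref{lem:shrink}, $\|e_t\|_2\le L/r$. For $w\in X'$,
\[
2\beta\la e_t,x_t-w\ra\le\|x_t-w\|_2^2-\|x_{t+1}-w\|_2^2+\beta^2L^2/r^2 .
\]
Summing over $t$ shows that the uniform certificate has residual at most $RL/(r\sqrt\tau)\le\nu$ on $X'$. Now apply Lemma \ref{lem:shrink}.

\subsection{Proof of Proposition \ref{prop:alg}}\label{app:alg}

The points $y_k,z_k,c_k$ belong to $X'$. Define $\varphi(x)=\E F(x+u)$ for $x\in(1-2\nu)X$. Since $\|u\|\le\gamma\le\nu$, this definition uses $F$ only on $(1-\nu)X$, where Lemma \ref{lem:shrink} applies. The variation of $\varphi$ is at most one.

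\emph{Second differences of $\varphi$.}
By Markov's inequality, $\Pr(\|s\zeta\|>\gamma)\le s\ell/\gamma=\gamma$. So the density $p$ of $u$ is within $2\gamma$ of the density of $s\zeta$ in $L^1$. By Pinsker's inequality, a shift by $d$ changes the latter density by at most $\|d\|_2/s$ in $L^1$. Thus
\[
\|p(\cdot-d)-p\|_{L^1}\le\|d\|_2/s+4\gamma .
\]
Let $c\in X'$ and $\|d\|\le\nu$. Put $\psi(q)=F(c+q)-F(c+q-d)$. On the supports of $p$ and $p(\cdot-d)$, both arguments of $F$ lie in $(1-\nu)X$, so $|\psi|\le L\|d\|$ there. Consequently,
\begin{equation}\label{eq:second}
\begin{aligned}
\varphi(c+d)-2\varphi(c)+\varphi(c-d)&=\int\psi(q)\bigl(p(q-d)-p(q)\bigr)\,dq\\
&\le L\|d\|\bigl(\|d\|_2/s+4\gamma\bigr).
\end{aligned}
\end{equation}

\emph{Short steps.}
Put $g_k=\E_u\tilde F'(c_k+u)$ and $\Delta_k=2\|\bar g_k-g_k\|_*$. Given the earlier steps, the $m$ answers at step $k$ are independent and identically distributed, with dual norm at most $L$. Symmetrization and the definition of $m$ give
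\begin{equation}\label{eq:Delta}
\E[\Delta_k\mid\text{earlier steps}]\le4L\gamma=4\nu .
\end{equation}
Applying \eqref{eq:sub} to the points $c_k+u$ and $x+u$ and averaging over $u$, we get
\begin{equation}\label{eq:phisub}
\varphi(x)\ge\varphi(c_k)+\la g_k,x-c_k\ra-\delta\qquad\forall x\in(1-2\nu)X .
\end{equation}

Suppose that step $k$ is short, and let $d=y_{k+1}-c_k=\lambda(z_{k+1}-z_k)$. Then $\|d\|\le2\lambda\le\nu$ and $\|d\|_2\le\lambda\rho=\gamma s$. The right-hand side of \eqref{eq:second} is therefore at most $10\lambda L\gamma=10\lambda\nu$. Using \eqref{eq:phisub} with $x=y_k$ and with $x=c_k-d$, we obtain
\begin{align*}
\varphi(c_k)-\varphi(y_k)&\le\la g_k,c_k-y_k\ra+\delta,\\
\varphi(y_{k+1})-\varphi(c_k)&\le\varphi(c_k)-\varphi(c_k-d)+10\lambda\nu\le\la g_k,d\ra+\delta+10\lambda\nu .
\end{align*}
Add these inequalities. Since $z_{k+1}\in Q_{k+1}$ and $\|z_{k+1}-y_k\|\le2$, we have $\la g_k,z_{k+1}-y_k\ra\le-20\nu+\Delta_k$. Also $\delta\le\lambda\nu$. Hence
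\begin{equation}\label{eq:descent}
\varphi(y_{k+1})-\varphi(y_k)\le\lambda\la g_k,z_{k+1}-y_k\ra+2\delta+10\lambda\nu\le-\lambda(8\nu-\Delta_k).
\end{equation}

\emph{Number of steps.}
The point $z_k$ is the projection of the origin onto $Q_k$, and $z_{k+1}\in Q_k$. Hence
\[
\|z_{k+1}\|_2^2\ge\|z_k\|_2^2+\|z_{k+1}-z_k\|_2^2 .
\]
So there are at most $R^2/\rho^2$ long steps. Counting the final step, at most $J=R^2/\rho^2+1$ steps are not short.

Truncate the run after an arbitrary finite number of steps, and let $S$ be the number of short steps in the truncated run. Summing \eqref{eq:descent} gives $8\nu S\le1/\lambda+\sum_k\Delta_k$, where the sum is over all executed steps. Whether step $k$ is executed is determined by the earlier steps. Thus \eqref{eq:Delta} yields
\[
8\nu\,\E S\le1/\lambda+4\nu(\E S+J),\qquad\text{that is,}\qquad\E S\le\frac1{4\nu\lambda}+J .
\]
By monotone convergence and \eqref{eq:par2}, the expected number of steps is at most
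\[
\frac1{4\nu\lambda}+\frac{2(R\ell\lambda)^2}{\gamma^6}+2
\le\frac{(R\ell)^{2/3}}{4\nu\gamma}+\frac{2(R\ell)^{2/3}}{\gamma^4}+\frac{2(R\ell\delta)^2}{\nu^2\gamma^6}+2 .
\]
Each step makes $m$ calls, which proves the first claim.

\emph{The certificate.}
When the localizer becomes empty, every $w\in X'$ violates one of the cuts. Hence
\[
\max_{w\in X'}\min_k\la\bar g_k,y_k-w\ra\le20\nu .
\]
By the minimax theorem, there is a probability vector $\pi$ with $\sum_k\pi_k\la\bar g_k,y_k-w\ra\le20\nu$ for all $w\in X'$. Give the weight $\pi_k/m$ to each query of step $k$. Such a query $x_t$ satisfies $\|x_t-y_k\|\le2\lambda+\gamma\le3\gamma$, so $\la e_t,x_t-y_k\ra\le3L\gamma=3\nu$. The residual on $X'$ is therefore at most $23\nu$, and Lemma \ref{lem:shrink} completes the proof.

\subsection{Proof of Lemma \ref{lem:tree}}\label{app:tree}

Choose all entries of all vectors $a_v$ independently and uniformly from $\{\pm n^{-1/2}\}$.

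For fixed $v$ and $\omega$, the difference in (a) equals $\sum_{w\preceq\omega,\,w\ne v}\la a_v,a_w\ra$. Given $a_v$, this is a sum of at most $hn$ independent uniform variables $\pm1/n$. By Hoeffding's inequality and \eqref{eq:par3}, its absolute value exceeds $\kappa$ with probability at most
\[
2e^{-\kappa^2n/(2h)}\le2e^{-h\ln^2n/2}.
\]
There are at most $2B^{2h}=e^{O(h\ln n)}$ pairs $(v,\omega)$. So (a) holds with probability tending to one. It implies $\|p_\omega\|_2^2=\sum_{v\preceq\omega}\la a_v,p_\omega\ra\le2h$.

For (b), we use the Vapnik--Chervonenkis inequality for half-spaces \cite[Chapters 12 and 13]{DGL}. It states that, for $B$ independent samples from a distribution on $\R^n$, the probability that the empirical and true measures of some half-space differ by more than $t$ is at most $8(B+1)^{n+1}e^{-Bt^2/32}$. For $t=n^{-3}$ this bound is $e^{O(n\ln n)-n^2/16}$. There are at most $B^h=e^{O(h\ln n)}$ inner nodes. So, with probability tending to one, no such deviation occurs among the children of any node. By Hoeffding's inequality, the true measure of $\{a:\la a,x\ra>\|x\|_2\sqrt{8\ln n/n}\}$ is at most $n^{-4}$. Applying this to $x$ and $-x$ bounds the fraction in (b) by $2(n^{-4}+n^{-3})\le4n^{-3}$.

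\subsection{Proof of Lemma \ref{lem:avg}}\label{app:avg}

The left-hand side is a convex function of $(g_1,\dots,g_m)$. We may therefore assume that each $g_i$ either has Euclidean norm at most $h^{-1/2}$ or equals $\pm a_v$ for some $v$. We bound the two groups separately.

Since $\Pi\subset\sqrt{2h}B_2$, the first group contributes at most $\sqrt{2h}\cdot\sqrt{m/h}/m=\sqrt{2/m}$.

In the second group, absorb the signs into $\sigma_i$ and write $g_i=a_{v(i)}$. Number the leaves from left to right, so that the leaves below $v(i)$ form an interval $[l_i,r_i]$. By Lemma \ref{lem:tree}(a),
\[
\Bigl|\sum_i\sigma_i\la a_{v(i)},p_\omega\ra\Bigr|\le
\Bigl|\sum_{i:\,l_i\le\omega}\sigma_i\Bigr|+\Bigl|\sum_{i:\,r_i<\omega}\sigma_i\Bigr|+m\kappa .
\]
After sorting by $l_i$, the first sum on the right is a partial sum of a simple random walk with at most $m$ steps. By Doob's $L^2$ inequality, its largest absolute value has mean at most $2\sqrt m$. The same holds for the second sum after sorting by $r_i$. So this group contributes at most $4/\sqrt m+\kappa$, and $4+\sqrt2<6$.

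\subsection{Proof of Lemma \ref{lem:round}}\label{app:round}

For $t>0$ define the norm $\Phi_t$ by
\[
\Phi_t(g)^2=\min\{|g'|_0^2+t^2|g''|_1^2:\ g'+g''=g\}.
\]
Put $I=\int_0^\infty t^{-2\theta-1}\min\{1,t^2\}\,dt<\infty$ and
\[
|g|_\theta^2=\frac1{ID^{2\theta}}\int_0^\infty t^{-2\theta-1}\Phi_t(g)^2\,dt .
\]
The inequality $|g|_0\le|g'|_0+|g''|_1$ and the two trivial decompositions of $g$ give
\[
\tfrac12\min\{1,t^2\}\,|g|_0^2\le\Phi_t(g)^2\le\min\{1,t^2D^2\}\,|g|_0^2 .
\]
Integration proves the two-sided bound. By Minkowski's inequality, $|\cdot|_\theta$ is a norm.

Let $\bar g=\frac1m\sum_i\sigma_ig_i$. Fix $t$, and take decompositions $g_i=g_i'+g_i''$ that are optimal for $\Phi_{t/\sqrt m}$. Use convexity for $|\cdot|_0^2$ and orthogonality of the signs for $|\cdot|_1^2$. This gives
\[
\E\,\Phi_t(\bar g)^2\le\frac1m\sum_i|g_i'|_0^2+\frac{t^2}{m^2}\sum_i|g_i''|_1^2=\frac1m\sum_i\Phi_{t/\sqrt m}(g_i)^2 .
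\]
Integrating and changing the variable to $t/\sqrt m$, we obtain $\E|\bar g|_\theta^2\le m^{-\theta}\max_i|g_i|_\theta^2$.

\subsection{Proof of Proposition \ref{prop:solid}}\label{app:solid}

Lemma \ref{lem:tree}(a) gives $\Pi\subset2K$. Both $\Pi$ and $Z$ contain the origin, so the inclusions follow from \eqref{eq:Z}. The bounds on $R$ and $r$ follow from $B_2\subset K\subset\sqrt hB_2$. Next, $\alpha K\subset X_n$ implies
\[
\ell(X_n)\le\frac1\alpha\Bigl(\E\max_v|\la a_v,\zeta\ra|+\frac{\E\|\zeta\|_2}{\sqrt h}\Bigr)
\le\frac1\alpha\Bigl(\sqrt{2\ln(4B^h)}+\sqrt{n/h}\Bigr)\le n^{1/4}e^{O(\sqrt{\ln n})}.
\]

The dual norm of $X_n$ is $\|g\|_*=\max_{x\in\Pi}\la g,x\ra+|g|_\theta$. If $\|g_i\|_*\le1$, then $|g_i|_\theta\le1$, and hence $\alpha g_i\in G$. Lemmas \ref{lem:avg} and \ref{lem:round} give
\[
\E\Bigl\|\frac1m\sum_i\sigma_ig_i\Bigr\|_*\le\frac1\alpha\Bigl(\frac6{\sqrt m}+\kappa\Bigr)+m^{-\theta/2}.
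\]
Take $m=\lceil(2/\gamma)^{2/\theta}\rceil$. Then $m^{-\theta/2}\le\gamma/2$ and $m\ge e^{1/\theta}=n^\theta$. By \eqref{eq:Z}, the first term is at most $7\sqrt2\,n^{-\theta/4}$. This is less than $\gamma/2$ for large $n$.

\subsection{Proof of Proposition \ref{prop:lower}}\label{app:lower}

Put $b=4\ln n\sqrt{M/n}$. We use the random function \eqref{eq:hard}, with $\eta=3b$ in case (a) and $\eta=0$ in case (b).

Since $X_n\subset3K$, we have $|H_i|\le1/2$ on $X_n$, so $F\in\mathcal F(X_n)$. By Lemma \ref{lem:tree}(a), $H_i(p_\omega)\le-(1-2\kappa)/12\le-1/16$ for large $n$. Since $p_\omega\in X_n$, it follows that
\begin{equation}\label{eq:opt}
\Opt\le-1/16 .
\end{equation}

\emph{The oracles.}
For $t\le M$ let $F_t=\max_{j\le t}(L_j-j\eta)$. We define a map $\mathcal O_t$ that selects an index $j\le t$ and returns the value and gradient of $L_j-j\eta$ at the query point $x$.
\begin{itemize}
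\item In case (a), it selects the least index attaining the maximum in $F_t(x)$.
\item In case (b), it selects the least $j\le t$ with $L_j(x)>\max\{F_t(x),b\}-\delta$. If there is no such index, it selects the least maximizing one.
\end{itemize}
The map $\mathcal O_M$ is an exact oracle for $F$ in case (a). In case (b) it is a $\delta$-oracle, because the selected piece is a minorant of $F$ whose value at $x$ exceeds $F(x)-\delta$.

Consider a method with at most $M-1$ calls, and fix its seed. We may assume that it makes exactly $M-1$ calls. Consider an \emph{auxiliary run}, in which the $t$-th query $x_t$ is answered by $\mathcal O_t$, and denote its output by $x_M$. We may assume that all these points lie in $X_n$. Each $x_t$ depends only on the first $(t-1)k$ nodes of the path. Define the event
\[
\mathcal E=\{\,|L_j(x_t)|\le b\ \text{ for all }1\le t\le j\le M\,\}.
\]

\emph{The event $\mathcal E$ is likely.}
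Let $i>(t-1)k$, and condition on $v_1,\dots,v_{i-1}$. Then $x_t$ is fixed, and each of $v_i$ and $v_i'$ is a uniformly distributed child. Exchanging them changes the sign of $H_i$, so $H_i(x_t)$ has a symmetric distribution. Put $\mu=\sqrt{2h\ln n/n}$. By Lemma \ref{lem:tree}(b) and $\|x_t\|_2\le3\sqrt h$,
\[
\Pr\bigl(|H_i(x_t)|>\mu\bigr)\le8n^{-3}.
\]
By symmetry, the truncated variables $H_i(x_t)\mathbf 1[|H_i(x_t)|\le\mu]$, $i>(t-1)k$, are martingale differences bounded by $\mu$. Since $k\ge h/(2M)$, Azuma's inequality shows that their average over a block exceeds $b$ in absolute value with probability at most
\[
2e^{-kb^2/(2\mu^2)}\le2n^{-2}.
\]
There are at most $h^2\le n$ pairs $(t,i)$ and at most $n$ pairs $(t,j)$. Hence $\Pr(\mathcal E)\ge1-8n^{-2}-2n^{-1}$.

\emph{On $\mathcal E$, the auxiliary run is the true run.}
By induction on $t$, it suffices to check that $\mathcal O_M(x_t)=\mathcal O_t(x_t)$. In case (a), for every $j>t$,
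\[
L_j(x_t)-j\eta\le b-(t+1)\eta<-b-t\eta\le L_t(x_t)-t\eta .
\]
So no index $j>t$ attains the maximum, and the two answers agree.

In case (b), we have $L_j(x_t)\le b$ for $j>t$. So $\max\{F_M(x_t),b\}=\max\{F_t(x_t),b\}$, and the two maps use the same threshold. Some index $j\le t$ passes this threshold. Indeed, if $F_t(x_t)\ge b$, a maximizing index does. Otherwise the index $t$ does, because the assumption on $M$ gives $\delta\ge3b$, and then $L_t(x_t)\ge-b>b-\delta$. Thus both maps select the same index.

\emph{The output is not accurate.}
On $\mathcal E$ we have $F(x_M)\ge-b-M\eta$. In case (a),
\[
b+M\eta\le4Mb=16M^{3/2}\ln n/\sqrt n<1/32 .
\]
In case (b), $b+M\eta=b\le4n^{-1/4}\ln n<1/32$ for large $n$. By \eqref{eq:opt}, the output is not $1/32$-optimal on $\mathcal E$.

This holds for every seed. Averaging over the seed, we find a leaf $\omega$ for which the method succeeds with probability at most $8n^{-2}+2n^{-1}<2/3$.

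\section{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:transfer}}\label{app:main}

Fix $\epsilon\in(0,1/32]$. Below, $n$ is large, and the constants in $O(\cdot)$ depend only on $\epsilon$.

\subsection{Upper Bound}

Since $\delta\le\epsilon/5$, a certificate with residual at most $4\epsilon/5$ suffices. Propositions \ref{prop:sg} and \ref{prop:solid} give
\[
\Nc(X_n,\epsilon,\delta)\le O(h/\alpha^2)\le n^{1/2}e^{O(\sqrt{\ln n})}.
\]
If $\delta>\gamma\nu$, with $\gamma$ and $\nu$ as in \eqref{eq:par}, then $T_n(\delta)=n^{1/2}$ for large $n$, and this bound is enough.

Let $\delta\le\gamma\nu$. By Proposition \ref{prop:solid},
\[
R\ell\le n^{1/2}e^{O(\sqrt{\ln n})},\qquad m(X_n,\gamma)\le e^{O(\sqrt{\ln n})}.
\]
So the algorithm of Proposition \ref{prop:alg} makes at most $(n^{1/3}+n\delta^2)e^{O(\sqrt{\ln n})}$ calls in expectation. By Markov's inequality, it stops within three times this bound with probability at least $2/3$. Choosing the better of the two methods proves the upper bound.

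\subsection{Lower Bound}

We have $N(X_n,\epsilon,\delta)\ge N(X_n,1/32,\delta)$. Also, $h=n^{1/2}e^{-O(\sqrt{\ln n})}$ exceeds $n^{1/3}$. Proposition \ref{prop:lower} therefore gives
\[
N(X_n,\epsilon,\delta)\ge\max\Bigl\{\Bigl\lfloor\frac{n^{1/3}}{100\ln n}\Bigr\rfloor,\
\min\Bigl\{h,\Bigl\lfloor\frac{n\delta^2}{144\ln^2n}\Bigr\rfloor\Bigr\}\Bigr\}
\ge T_n(\delta)\,e^{-O(\sqrt{\ln n})}.
\]

\subsection{Proof of Corollary \ref{cor:transfer}}

For large $n$, we have $A(\epsilon+\delta_n)\le1/32$ and $\delta_n\le1/160$. By Theorem \ref{thm:main}, the numerator is at least $N(X_n,1/32,\delta_n)=n^{1/2-o(1)}$, while the denominator is $n^{1/2-c/3+o(1)}$.

\begin{thebibliography}{99}

\bibitem{BL} Bergh, J., L\"ofstr\"om, J.: Interpolation Spaces: An Introduction. Springer (1976)

\bibitem{BJLLS} Bubeck, S., Jiang, Q., Lee, Y.T., Li, Y., Sidford, A.: Complexity of highly parallel non-smooth convex optimization. In: Advances in Neural Information Processing Systems 32 (2019)

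\bibitem{BGMM} Bullins, B., Guzm\'an, C., Mart\'inez-Rubio, D., Molina, M.: The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687 (2026)

\bibitem{DGN} Devolder, O., Glineur, F., Nesterov, Y.: First-order methods of smooth convex optimization with inexact oracle. Math. Program. 146, 37--75 (2014)

\bibitem{DGN2} Devolder, O., Glineur, F., Nesterov, Y.: Intermediate gradient methods for smooth convex problems with inexact oracle. CORE Discussion Paper (2013)

\bibitem{DGL} Devroye, L., Gy\"orfi, L., Lugosi, G.: A Probabilistic Theory of Pattern Recognition. Springer (1996)

\bibitem{DBW} Duchi, J.C., Bartlett, P.L., Wainwright, M.J.: Randomized smoothing for stochastic optimization. SIAM J. Optim. 22, 674--701 (2012)

\bibitem{GGD} Gladin, E., Gasnikov, A., Dvurechensky, P.: Accuracy certificates for convex minimization with inexact oracle. J. Optim. Theory Appl. 204, Article 1 (2025). arXiv:2310.00523

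\bibitem{James} James, R.C.: Nonreflexive spaces of type 2. Israel J. Math. 30, 1--13 (1978)

\bibitem{JL} Johnson, W.B., Lindenstrauss, J.: Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math. 26, 189--206 (1984)

\bibitem{KMJB} Kerger, P., Molinaro, M., Jiang, H., Basu, A.: A universal transfer theorem for convex optimization algorithms using inexact first-order oracles. In: Proceedings of the 41st International Conference on Machine Learning (2024). arXiv:2406.00576

\bibitem{Lan} Lan, G.: Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. Math. Program. 149, 1--45 (2015)

\bibitem{LGD} Loginov, T., Gasnikov, A., Dorn, Y., Shestakov, A., Tupitsa, N., Osmanov, O., Dvinskikh, D.: The complexity of convex optimization with mismatched geometry. arXiv:2609.32910 (2026)

\bibitem{Nem94} Nemirovski, A.: On parallel complexity of nonsmooth convex optimization. J. Complexity 10, 451--463 (1994)

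\bibitem{NOR} Nemirovski, A., Onn, S., Rothblum, U.G.: Accuracy certificates for computational problems with convex structure. Math. Oper. Res. 35, 52--78 (2010)

\bibitem{PX} Pisier, G., Xu, Q.: Random series in the real interpolation spaces between the spaces $v_p$. In: Geometrical Aspects of Functional Analysis, Lecture Notes in Math. 1267, 185--209. Springer (1987)

\end{thebibliography}

\end{document}
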